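\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\umu}{\underline{\mu}}
\newcommand{\eH}{\overline{\epsilon}_H}
\newcommand{\eu}{\overline{\epsilon}_u}
\allowdisplaybreaks

\title{Accelerated Approximate Dynamic Programming without Demonstrations\\
via Primal-Dual Hybrid Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online actor-critic control of nonlinear control-affine plants from finitely many recorded samples. Ochoa and Poveda gave a hybrid momentum-based design that requires samples of the optimal input, and whose closed-loop bound retains a positive offset even when the value function is represented exactly. We remove both restrictions. Our critic runs restarted primal-dual dynamics on the sampled Hamilton-Jacobi-Bellman inequality. It needs a one-sided richness condition, which contains the earlier condition as a special case and holds for every sufficiently dense set of samples, whatever inputs generated them. The residual error of the closed loop vanishes with the approximation error, and the weights converge exponentially at a rate proportional to the square root of the richness level. If the representation is exact and the value function is radially unbounded, the closed loop is uniformly globally asymptotically stable, and the excess cost due to learning has an explicit bound that does not depend on the initial state of the plant. Neither persistence of excitation nor a stabilizing initial policy is used.
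\end{abstract}

\section{Introduction}
Reinforcement learning controllers must keep a plant stable while they learn to operate it well. In continuous time, a common design uses a critic to fit the Hamilton-Jacobi-Bellman (HJB) equation and an actor to turn the fit into a feedback law. Early guarantees gave ultimate boundedness under persistence of excitation \cite{VL}. Concurrent learning \cite{CJ} later allowed excitation to be replaced by a rank condition on stored data \cite{VMH,KWD}.

Our starting point is the work of Ochoa and Poveda \cite{OP}, who added momentum and periodic resets to the critic. Their main result \cite[Thm.~2]{OP} bounds the distance of the closed-loop state $z$ to a target set $\A$ by
\begin{equation}\label{old}
|z(t,j)|_{\A}\le\beta(|z(0,0)|_{\A},t+j)+\gamma(\overline\epsilon)+\nu .
\end{equation}
Here $\overline\epsilon$ measures the approximation error, $\nu>0$ is a constant, and the gains depend on a compact set of initial conditions. The data must consist of \emph{demonstrations} $(x_k,u^*(x_k))$ of the optimal law. A rate proportional to $\sqrt\lambda$, where $\lambda$ is the richness of the data, is discussed for the critic, but no rate is given for the closed loop.

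Demonstrations make the HJB error affine in the weights. Without them the error is quadratic, and it can vanish at weights that do not stabilize the plant. The design in \cite{KWD} uses no demonstrations, but assumes that a rank condition persists along the unknown trajectory of the weights, and concludes ultimate boundedness. Asymptotic stability is obtained in \cite{VMH} by adding a robustifying term to the control. The recent fixed-time design in \cite{VD} gives practical stability from an admissible warm start, provided the state stays in the approximation region. The global method of \cite{JJ} treats polynomial plants and starts from a stabilizing policy. Value iteration \cite{BJ} needs no such policy, but approximates a whole family of intermediate value functions. Further results on fast concurrent learning \cite{LT,OJCP,OP2} concern linear parameter estimation.

In this paper we keep the plant, the cost and the actor of \cite{OP}, and redesign the hybrid critic. We improve \eqref{old} in four ways.
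\begin{itemize}
\item Demonstrations become optional. Sufficiently dense samples with arbitrary inputs are enough.
\item The estimate holds with $\nu=0$, and we prove that the state stays in the approximation region.
\item Both sets of weights converge, in closed loop, at a rate proportional to $\sqrt\lambda$. The total cost is bounded explicitly.
\item With an exact representation and a radially unbounded value function, one choice of gains works for all initial states and weights.
\end{itemize}
We know of no earlier result giving uniform global asymptotic stability of the plant and the weights from finitely many non-optimal samples for this class of plants.

Several ingredients are borrowed. Maximizing a value function subject to sampled Bellman inequalities is the linear programming approach to dynamic programming \cite{dFVR}; see \cite{LMMK,HV} for convex formulations in continuous time. Conic conditions related to ours are used to bound such programs, or their errors, in \cite{LBS,LMMK,FML,MPSDL}, and \cite{FML} obtains exact recovery for the evaluation of a fixed policy. These results concern the optimization problem, and not its solver placed in feedback with a plant. Restarting a primal-dual method from its average to exploit sharpness is taken from \cite{AHLL}; see \cite{AW} for nonlinear constraints. Rebalancing the primal and dual gains at restarts appears as a heuristic in \cite{PDLP}. We use a different rule, for which we prove a global rate under curved constraints and persistent errors. The multiplier is projected as in dual averaging \cite{Nes}.

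Sections \ref{sec:pre} and \ref{sec:prob} fix the notation and the problem. Sections \ref{sec:critic} and \ref{sec:actor} describe the critic and the actor. Section \ref{sec:loop} contains the main theorem, and Section \ref{sec:ex} two examples. The proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}
\textbf{Notation:} The symbol $|\cdot|$ stands for the Euclidean norm and its induced matrix norm, $|z|_{\A}$ for the distance from $z$ to $\A$, and $\B$ for the closed unit ball. We write $a_\pm:=\max\{\pm a,0\}$. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones.

\medskip\noindent\textbf{Hybrid Dynamical Systems:} We work in the framework of \cite{GST}. A hybrid system flows by $\dot z=F(z)$ on a closed set $C$ and jumps by $z^+=G(z)$ on a closed set $D$. Its solutions are indexed by the elapsed time $t$ and the number of jumps $j$. A solution is complete if its domain is unbounded.

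\begin{definition}
A compact set $\A$ is \emph{uniformly globally asymptotically stable} (UGAS) if all maximal solutions are complete and, for some $\beta\in\mathcal{KL}$, all solutions obey $|z(t,j)|_{\A}\le\beta(|z(0,0)|_{\A},t+j)$.
\end{definition}

\section{Problem Statement}\label{sec:prob}
The plant and the cost are
\begin{equation}\label{plant}
\dot x=f(x)+g(x)u,\qquad \int_0^\infty\big(Q(x)+R(u)\big)\,dt,
\end{equation}
where $x\in\R^n$, $u\in\R^m$, the maps $f,g$ are locally Lipschitz, $Q(x)=x^\top\Pi_xx$, $R(u)=u^\top\Pi_uu$, and $\Pi_x,\Pi_u\succ0$. Let $V^*$ be the optimal value function. As in \cite{OP}, we assume throughout that $V^*$ is continuously differentiable, is positive definite, and solves the HJB equation. Completing the square, this equation reads
\begin{equation}\label{hjb}
\nabla V^*(x)^\top\big(f(x)+g(x)u\big)+Q(x)+R(u)=R\big(u-u^*(x)\big)\qquad\forall x,u,
\end{equation}
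where $u^*:=-\frac12\Pi_u^{-1}g^\top\nabla V^*$ is the optimal law. Since $V^*$ is bounded above by a $\mathcal K_\infty$ function of $|x|$, we can fix $\alpha_Q\in\mathcal K_\infty$ with $Q(x)\ge\alpha_Q(V^*(x))$ on $\R^n$.

The controller knows $g$, $Q$ and $R$. It has a record of triples $(x_k,u_k,\dot x_k)$, $k=1,\dots,N$, satisfying the plant equation. Its task is to learn $u^*$ while regulating $x$ to the origin.

\section{Data-Assisted Critic Dynamics}\label{sec:critic}
Let $\phi:\R^n\to\R^l$ be a continuously differentiable basis, shifted so that $\phi(0)=0$, and write $V^*=\theta^{*\top}\phi+\epsilon$. Define
\begin{gather*}
\psi(x,u):=\frac{\partial\phi(x)}{\partial x}\big(f(x)+g(x)u\big),\qquad \psi^*(x):=\psi(x,u^*(x)),\\
\omega(x):=-\frac12\frac{\partial\phi(x)}{\partial x}g(x)\Pi_u^{-1},\qquad \ell(x):=|\omega(x)\Pi_u^{1/2}|^2 .
\end{gather*}
The error $\epsilon$ enters only through $\epsilon_H:=-\nabla\epsilon^\top(f+gu^*)$ and $\epsilon_u:=u^*-\omega^\top\theta^*=-\frac12\Pi_u^{-1}g^\top\nabla\epsilon$.

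\begin{assumption}\label{as:approx}
The states $x_k$ lie in a closed set $K$ on which $|\epsilon_H(x)|\le\eH$ and $R(\epsilon_u(x))\le\eu^2$.
\end{assumption}

We put $\overline\epsilon:=|(\eH,\eu)|$. For compact $K$, Assumption \ref{as:approx} follows from \cite[Assumption 2]{OP}, with $\eu$ proportional to the bound on $|\nabla\epsilon|$.

The estimated Hamiltonian is $\hat H(x,u,\theta):=\theta^\top\psi(x,u)+Q(x)+R(u)$. Its minimum over the input satisfies
\begin{equation}\label{delta}
\delta(x,\theta):=\min_{u'}\hat H(x,u',\theta)=\hat H(x,u,\theta)-R\big(u-\omega(x)^\top\theta\big)\qquad\text{for every }u .
\end{equation}
Hence one recorded triple, with any input, determines the whole function $\delta(x_k,\cdot)$. Taking $u=u^*(x)$ in \eqref{delta} and using \eqref{hjb} gives
\begin{equation}\label{expand}
\delta(x,\theta^*+v)=\psi^*(x)^\top v+\epsilon_H(x)-R\big(\omega(x)^\top v-\epsilon_u(x)\big).
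\end{equation}
In particular, $\delta$ is concave in the weights.

Let $\I\subset\{1,\dots,N\}$ index the samples known to be demonstrations, that is, $u_k=u^*(x_k)$. \emph{The set $\I$ may be empty.} Choose weights $b_k>0$ and define $e:\R^l\to\R^N$ by
\[
e_k(\theta):=b_k\,\delta(x_k,\theta)\quad(k\notin\I),\qquad e_k(\theta):=b_k\,\hat H(x_k,u_k,\theta)\quad(k\in\I).
\]
For a design vector $c\in\R^l$, the critic seeks a saddle point of
\[
\mathcal L(\theta,w):=c^\top\theta+w^\top e(\theta),\qquad w\in\W:=\{w\in\R^N:|w|\le1,\ w_k\ge0\ \forall k\notin\I\},
\]
maximizing in $\theta$ and minimizing in $w$.

\subsection{One-Sided Richness of the Data}
Let $\Psi\in\R^{N\times l}$ have rows $b_k\psi^*(x_k)^\top$. This matrix appears only in the analysis.

\begin{assumption}\label{as:rich}
There is $\lambda>0$ such that, for all $v\in\R^l$,
\begin{equation}\label{rich}
\mathcal N(v):=\Big(\sum_{k\notin\I}\big((\Psi v)_k\big)_-^2+\sum_{k\in\I}(\Psi v)_k^2\Big)^{1/2}\ \ge\ c^\top v+\sqrt\lambda\,|v| .
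\end{equation}
\end{assumption}

\begin{remark}\label{rem:contains}
If all samples are demonstrations, take $c=0$ and $b_k=(1+|\psi^*(x_k)|^2)^{-1}$. Then \eqref{rich} says $\Psi^\top\Psi\succeq\lambda I$. This is \cite[Assumption 1]{OP}, with the same $\lambda$.
\end{remark}

We now show that Assumption \ref{as:rich} can be met with no demonstrations. Fix $\overline V>0$ such that
\begin{equation}\label{S}
S:=\{x:V^*(x)\le\overline V\}\ \text{ is a compact subset of }K .
\end{equation}
Suppose the components of $\phi$ are linearly independent on $S$. Then there are points $\bar x_1,\dots,\bar x_{N_0}\in S$ and $\kappa>0$ such that
\[
\frac1{N_0}\sum_i|v^\top\phi(\bar x_i)|\ge\kappa|v|\quad\forall v\in\R^l .
\]
Put $\bar\phi:=\frac1{N_0}\sum_i\phi(\bar x_i)$. No measurements are needed at these points.

\begin{proposition}\label{prop:data}
In this setting, let $\I=\emptyset$ and let the inputs $u_k$ be arbitrary. There exist $h,\chi>0$, independent of the data, with the following property. In each case below, Assumption \ref{as:rich} holds with
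\[
c=\eta\bar\phi,\qquad \sqrt\lambda=\frac{\eta\kappa}2,\qquad\text{for every }\ 0<\eta\le\frac{\chi_0}{|\bar\phi|+\kappa/2}.
\]
\begin{enumerate}
\item[(a)] Every point of $S$ is within distance $h$ of some $x_k$, and $\chi_0:=\chi\min_kb_k$.
\item[(b)] The $x_k$ are independent draws from a law on $K$ whose support contains $S$, $b_k=N^{-1/2}$, and $\chi_0:=\chi\sqrt{\mathsf p/2}$. Here $\mathsf p>0$ is defined in \eqref{pdef} and does not depend on $N$. The conclusion holds with probability at least $1-4(2N+1)^{l+1}e^{-N\mathsf p/16}$.
\end{enumerate}
\end{proposition}

In case (b), a number of samples of order $l/\mathsf p$, up to logarithms, is therefore sufficient. The designer knows $c$ and $\lambda$ once $\eta$ is chosen. How small $\eta$ must be, and how dense the data must be, depends on the plant. Section \ref{sec:neg} shows that some such dependence is unavoidable.

\subsection{Critic Dynamics via Restarted Primal-Dual Flows}
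Let $P$ be the projection onto $\W$. It sets to zero the negative entries with index outside $\I$, and then rescales the result if its norm exceeds one. Real-time measurements enter through
\[
F_i(x,p):=\frac{\delta(x,p)_-\,\nabla_p\delta(x,p)}{1+|\nabla_p\delta(x,p)|^2}.
\]
The critic has state $y:=(\theta_c,p,\vartheta,w,q,\mu,\tau)$, flow set
\[
C_c:=\R^{3l}\times\W\times\R^N\times[\umu,\infty)\times[T_0,T],
\]
jump set $D_c:=\{y\in C_c:\tau=T\}$, and flow and jump maps
\begin{equation}\label{critic}
F_c(y,x):=\begin{pmatrix}(p-\theta_c)/\tau\\ \mu\nabla_\theta\mathcal L(p,P(q))+\rho F_i(x,p)\\0\\(P(q)-w)/\tau\\-e(p)/\mu\\0\\1\end{pmatrix},\qquad
G_c(y):=\begin{pmatrix}\theta_c\\\theta_c\\\theta_c\\w\\w\\ \max\{\umu,\frac\mu2,\frac{|p-\vartheta|}{10}\}\\T_0\end{pmatrix}.
\end{equation}
The pair $(p,q)$ follows a saddle flow, $(\theta_c,w)$ is the running average of $(p,P(q))$, and each jump restarts the flow from this average. The state $\vartheta$ remembers the last restart point. The gain $\mu$ grows when $p$ has traveled far from that point, and otherwise returns to its floor $\umu$.

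The multiplier $q$ acts as momentum. In the setting of Remark \ref{rem:contains}, with $\rho=0$ and $|q|<1$, the flow reduces to $\ddot p=-\nabla\frac12|e(p)|^2$ for every value of $\mu$.

The curvature of the constraints is measured by the known constant $L:=(\sum_{k\notin\I}b_k^2\ell(x_k)^2)^{1/2}$.

\begin{assumption}\label{as:tune}
The parameters $T_0,\umu>0$ and $\rho\ge0$ satisfy
\[
T\ge150\max\{T_0,\lambda^{-1/2}\},\qquad 8LT\umu\le1,\qquad \rho T\le1 .
\]
\end{assumption}

These conditions can always be met by choosing $T$ first. With $\rho=0$, nothing is needed about $f$ beyond the record.

Let $\Gamma(w):=c+\Psi^\top w$ and $\W^*:=\{w\in\W:\Gamma(w)=0\}$. This set is compact and convex, and it is nonempty by Lemma \ref{lem:dual}. The target set of the critic is
\[
\A_c:=\{\theta^*\}^3\times\W^*\times\W^*\times\{\umu\}\times[T_0,T].
\]
A tilde denotes deviation from $\theta^*$, as in $\tilde p:=p-\theta^*$. We measure the error of the critic by
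\[
E(y):=|\tilde\theta_c|+|\tilde p|+|\tilde\vartheta|+\mu|w|_{\W^*}+\mu|q|_{\W^*}+(\mu-\umu),\qquad Z(y):=E(y)+\frac{E(y)^2}{\mu}.
\]
The approximation error enters through
\begin{equation}\label{xi}
\begin{gathered}
\xi_0:=\Big(4T\umu|b|\eu^2+\tfrac12(\eH+\eu^2)^2\Big)^{1/2},\\
\xi:=\max\{T|b|\eH,\ \xi_0,\ \xi_0^2/\umu\},\qquad \bar\xi:=\max\{\xi,\ \xi^2/\umu\}.
\end{gathered}
\end{equation}
For fixed parameters, $\bar\xi=O(\overline\epsilon)$ as $\overline\epsilon\to0$.

The critic will later run on its own clock, so we denote its continuous time by $s$.

\begin{theorem}\label{thm:critic}
Let Assumptions \ref{as:approx}--\ref{as:tune} hold. Let $y$ be any solution of \eqref{critic} driven by a continuous signal $x(\cdot)$ with values in $K$, and put
\[
\Theta(s):=800\big(2^{-s/T}Z(y(0,0))+\bar\xi\big).
\]
Then, on the whole domain of $y$,
\[
|\theta_c(s,j)-\theta^*|\le\Theta(s),\qquad E(y(s,j))\le(4+T|\Psi|)\Theta(s)+2LT\,\Theta(s)^2 .
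\]
\end{theorem}

Unlike \cite[Thm.~1]{OP}, this estimate has no term in $u-u^*$. The critic learns whatever input is applied to the plant, and this is what allows the loop to be closed without a small-gain condition.

\begin{remark}\label{rem:rate}
For $T_0\le\lambda^{-1/2}$ and $T=150/\sqrt\lambda$, the exponential rate is $(\ln2/150)\sqrt\lambda$. Even with demonstrations, the gradient flow of $\frac12|e|^2$ has rate only $\lambda_{\min}(\Psi^\top\Psi)$. The better order in $\lambda$ does not come from a larger gain, since the primal and dual gains $\mu$ and $1/\mu$ have product one. The numerical constants have not been optimized.
\end{remark}

\section{Actor Dynamics}\label{sec:actor}
We use the actor of \cite{OP}. The control is $\hat u:=\omega(x)^\top\theta_u$, and the weights follow the vector field
\begin{equation}\label{actor}
F_u(\theta_u,x,\theta_c):=-k_u\Omega(x)(\theta_u-\theta_c),\qquad
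\Omega(x):=\frac{\alpha_1\,\omega(x)\omega(x)^\top}{1+\operatorname{Tr}(\omega(x)^\top\omega(x))}+\alpha_2I,
\end{equation}
with $\alpha_1\ge0$ and $k_u,\alpha_2>0$. Note that $\alpha_2I\preceq\Omega(x)\preceq(\alpha_1+\alpha_2)I$.

\section{Primal-Dual Actor-Critic Feedback System}\label{sec:loop}
A weight error $v$ changes the input by $\omega(x)^\top v$, and $R(\omega(x)^\top v)\le\ell(x)|v|^2$. We therefore let learning run faster where $\ell$ is large. With $k_c>0$ and $\sigma(x):=k_c(1+\ell(x))$, the closed loop is
\begin{equation}\label{loop}
\begin{aligned}
\dot x&=f(x)+g(x)\omega(x)^\top\theta_u,& x^+&=x,\\
\dot y&=\sigma(x)F_c(y,x),& y^+&=G_c(y),\\
\dot\theta_u&=\sigma(x)F_u(\theta_u,x,\theta_c),\qquad& \theta_u^+&=\theta_u .
\end{aligned}
\end{equation}
It flows when $y\in C_c$ and jumps when $y\in D_c$. Let $z:=(x,y,\theta_u)$ and $\A:=\{0\}\times\A_c\times\{\theta^*\}$. For $S$ as in \eqref{S} and an initial condition $z(0,0)$, put $x_0:=x(0,0)$ and
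\[
C_1:=1600\Big(1+\frac{\alpha_1}{\alpha_2}\Big),\qquad
B:=|\tilde\theta_u(0,0)|+C_1Z(y(0,0)),\qquad
\Upsilon:=4C_1^2\bar\xi^2\max_S\ell+2\eu^2 .
\]
Thus $B$ depends only on the initial state of the controller, $\Upsilon=O(\overline\epsilon^2)$, and neither depends on $k_c$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:approx}--\ref{as:tune} and \eqref{S} hold, let $k_u\alpha_2T\ge2$, and let $k_c>0$. There exist $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, independent of $\overline\epsilon$, for which the following is true. Every maximal solution of \eqref{loop} with
\begin{equation}\label{init}
\max\{V^*(x_0),\ \alpha_Q^{-1}(\Upsilon)\}+\frac{3TB^2}{k_c}<\overline V
\end{equation}
is defined for all $t\ge0$, keeps $x$ in $S$, and satisfies:
\begin{enumerate}
\item[(a)] \emph{(Stability without offset)}
\[
|z(t,j)|_{\A}\le\beta(|z(0,0)|_{\A},t+j)+\gamma(\overline\epsilon).
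\]
\item[(b)] \emph{(Rate)}
\[
\max\{|\theta_c(t,j)-\theta^*|,\ |\theta_u(t,j)-\theta^*|\}\le B\,2^{-k_ct/T}+C_1\bar\xi .
\]
If also $Q\ge a_0V^*$ on $S$ for some $a_0>0$, then, with $a_1:=\min\{a_0,k_c/(2T)\}$,
\[
V^*(x(t,j))\le e^{-a_1t}\big(V^*(x_0)+6TB^2/k_c\big)+\Upsilon/a_1 .
\]
\item[(c)] \emph{(Cost)}
\[
\int_0^t\big(Q(x)+R(\hat u)\big)\,dt'\le V^*(x_0)+\frac{3TB^2}{k_c}+\Upsilon t .
\]
\end{enumerate}
Moreover, suppose that $V^*=\theta^{*\top}\phi$ on $K=\R^n$ and that $V^*$ is radially unbounded. Then $\A$ is UGAS for every $k_c>0$, and the weight bound in (b) and the cost bound in (c) hold from every initial condition with $\bar\xi=\Upsilon=0$.
\end{theorem}

Part (a) is \eqref{old} with $\nu=0$. By Remark \ref{rem:contains} it applies to every data set allowed in \cite{OP}, and by Proposition \ref{prop:data} it also applies without demonstrations. If $\Upsilon<\alpha_Q(\overline V)$, then any compact set of initial conditions on which $V^*(x_0)<\overline V$ satisfies \eqref{init} for large $k_c$. With the tuning of Remark \ref{rem:rate}, the rate in (b) is proportional to $k_c\sqrt\lambda$.

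\begin{remark}
When $K\ne\R^n$, a restriction such as \eqref{init} is needed for any learning law. For example, take $\dot x=x+u$, $K=[-2,2]$, and a basis that is constant for $|x|\ge1$. Then $\hat u=0$ for $|x|\geq1$, so the solution from $x_0=2$ diverges whatever the weights do.
\end{remark}

\section{Examples}\label{sec:ex}
In this section, subscripts on $x$ denote coordinates.

\subsection{A Benchmark with Three Non-Optimal Samples}
The simulation in \cite{OP} uses sixteen samples and is based on the following benchmark from \cite{VL}. With $g_2(x):=\cos(2x_1)+2$, let
\[
f(x)=\begin{pmatrix}-x_1+x_2\\-\frac12x_1-\frac12x_2(1-g_2(x)^2)\end{pmatrix},\qquad g(x)=\begin{pmatrix}0\\g_2(x)\end{pmatrix},\qquad Q=|x|^2,\quad R=u^2 .
\]
Here $V^*=\frac12x_1^2+x_2^2$ and $\phi=(x_1^2,x_1x_2,x_2^2)$. Record the three states $(1,0)$, $\frac\pi2(1,1)$ and $\frac\pi2(1,-1)$ with any inputs, for instance zero. Take $b=(1,4/\pi^2,4/\pi^2)$ and $c=(1,0,1)$. Then
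\[
\Psi=\begin{pmatrix}-2&-1/2&0\\0&-3/2&-3\\-4&5/2&-1\end{pmatrix},\qquad \Gamma(w^*)=0\ \text{ for }\ w^*=\Big(\frac18,\frac{13}{48},\frac3{16}\Big).
\]
We have $|\det\Psi|=24$, and the squares of the entries sum to $155/4$. Hence the smallest singular value is at least $24/(155/8)>1$. Since $w^*+\frac18\B\subset\W$, it follows that $\frac18\B\subset\Gamma(\W)$. By Lemma \ref{lem:dual}, Assumption \ref{as:rich} holds with $\lambda=1/64$. Theorem \ref{thm:main} thus gives UGAS from three samples, one for each unknown weight.

\subsection{A Rank Condition Alone Is Not Enough}\label{sec:neg}
Without demonstrations, \eqref{rich} cannot be replaced by $\Psi^\top\Psi\succ0$. Let $n=m=2$, $g=\Pi_x=\Pi_u=I$ and $\phi=(x_1^2,x_2^2)$. Take any finite set of states with $x_2\ne0$ on which $x_1^2/x_2^2$ is not constant. Let $\varphi$ be smooth, compactly supported, and equal to $-3x_1/(4x_2)$ at these states. Define
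\[
f_A(x):=2\varphi(x)(-x_2,x_1),\qquad f_B(x):=(\tfrac34x_1,0)+\varphi(x)(-x_2,2x_1).
\]
The functions $x_1^2+x_2^2$ and $2x_1^2+x_2^2$ are positive definite, are radially unbounded, and satisfy \eqref{hjb} for $f_A$ and $f_B$, respectively. They are therefore the two value functions. At the recorded states $f_A=f_B$, and $\psi^*=(\pm x_1^2,\,-3x_1^2-2x_2^2)$, with the plus sign for $f_A$. So both plants satisfy $\Psi^\top\Psi\succ0$, and equal inputs give equal records. From $x_0=0$, both plants also stay at the origin under $\hat u$. No critic can then converge to the correct weights for both.

\section{Conclusions}
A hybrid critic built on the HJB inequality achieves the square-root rate in closed loop without any sample of the optimal law. Its residual error is due to approximation alone, and stability is global when the representation is exact and the value function is radially unbounded. The design still requires $g$ and the state derivatives at the recorded points. The constants depend on the basis, and the coverage constant $\mathsf p$ may be small in high dimension. Selecting $\eta$ and $T$ automatically remains open.

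\appendix
\section{Proof of Proposition \ref{prop:data}}
Choose $r_0>0$ with $|\phi|\le\kappa/8$ on $r_0\B$, and set
\[
t_S:=\frac{\overline V}{\lambda_{\min}(\Pi_x)r_0^2},\qquad \chi:=\frac{\kappa}{16t_S},\qquad \mathcal C:=\{v:|v|=1,\ \bar\phi^\top v\ge-\kappa/2\}.
\]
By continuity and compactness, there is $h>0$ such that $|\psi^*(x)-\psi^*(x')|\le\chi$ whenever $x\in S$ and $|x-x'|\le h$.

It suffices to prove $\mathcal N\ge\chi_0$ on $\mathcal C$. Indeed, for a unit vector $v$, the right side of \eqref{rich} equals $\eta(\bar\phi^\top v+\kappa/2)$. This is at most $\chi_0$, and it is negative if $v\notin\mathcal C$. Both sides of \eqref{rich} are positively homogeneous.

Fix $v\in\mathcal C$. Since $2a_+=|a|+a$, the average of $(v^\top\phi(\bar x_i))_+$ is at least $\kappa/4$. So $v^\top\phi(\bar x_i)\ge\kappa/4$ for some $i$. Follow a solution of $\dot x=f+gu^*$ from $\bar x_i$, which exists by Peano's theorem. By \eqref{hjb}, $\dot V^*\le-Q$. Hence the solution stays in $S$ and meets $r_0\B$ within time $t_S$. By then $v^\top\phi$ has dropped by at least $\kappa/8$. Its derivative is $v^\top\psi^*$, so some $x_v\in S$ has $v^\top\psi^*(x_v)\le-2\chi$. Therefore
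\[
x_v+h\B\subset A_v:=\{x:v^\top\psi^*(x)\le-\chi\}.
\]
In case (a), some $x_k$ lies in $A_v$, and so $\mathcal N(v)\ge\chi\min_kb_k$.

In case (b), let $\mathbb P$ be the sampling law, let $\mathbb P_N$ be the empirical law, and define
\begin{equation}\label{pdef}
\mathsf p:=\inf_{v\in\mathcal C}\mathbb P(A_v).
\end{equation}
Cover $S$ by finitely many balls of radius $h/2$ centered in $S$. Each has positive probability, and each $A_v$ contains one of them. Hence $\mathsf p>0$.

We use the relative deviation inequality of Vapnik and Chervonenkis \cite{AST}. For a countable class of sets with growth function $\mathsf S$, it states that
\[
\Pr\Big\{\sup_A\frac{\mathbb P(A)-\mathbb P_N(A)}{\sqrt{\mathbb P(A)}}>r\Big\}\le4\,\mathsf S(2N)\,e^{-Nr^2/4}.
\]
Apply it with $r=\sqrt{\mathsf p}/2$ to the sets $A_v$, with $v$ in a countable dense subset of $\mathcal C$. These sets are preimages of half-spaces of $\R^l$, so $\mathsf S(2N)\le(2N+1)^{l+1}$ by Sauer's lemma. With the stated probability, $\mathbb P_N(A_v)\ge\mathbb P(A_v)/2\ge\mathsf p/2$ for all these $v$. Then $\mathcal N(v)^2\ge\chi^2\mathsf p/2$, and continuity of $\mathcal N$ extends this to $\mathcal C$.\qed

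\section{Proof of Theorem \ref{thm:critic}}
\subsection{The Saddle Function in Deviation Variables}
By \eqref{expand}, $e(\theta^*+v)=\Psi v+e^\circ-\mathcal R(v)$. Here $e^\circ_k:=b_k\epsilon_H(x_k)$, while $\mathcal R_k(v):=b_kR(\omega(x_k)^\top v-\epsilon_u(x_k))$ for $k\notin\I$ and $\mathcal R_k:=0$ for $k\in\I$. Thus
\begin{equation}\label{ebounds}
|e^\circ|\le|b|\eH,\qquad |\mathcal R(v)|\le2L|v|^2+2|b|\eu^2 .
\end{equation}
For $w\in\W$, the function $\mathcal L(\cdot,w)$ is concave, and
\begin{equation}\label{Lexp}
\mathcal L(\theta^*+v,w)=c^\top\theta^*+\Gamma(w)^\top v+w^\top e^\circ-w^\top\mathcal R(v),\qquad 0\le w^\top\mathcal R(v)\le|\mathcal R(v)| .
\end{equation}
We will repeatedly use that $\W$ has diameter at most $2$. The second part of the next lemma follows Robinson's argument \cite{Rob}.

\begin{lemma}\label{lem:dual}
Assumption \ref{as:rich} is equivalent to $\sqrt\lambda\,\B\subset\Gamma(\W)$. It implies that $\W^*\ne\emptyset$ and that $|\Gamma(w)|\ge\frac12\sqrt\lambda\,|w|_{\W^*}$ for all $w\in\W$.
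\end{lemma}
\begin{proof}
The support function of the compact convex set $\Gamma(\W)$, evaluated at $-v$, is $\mathcal N(v)-c^\top v$. This proves the equivalence, and $0\in\Gamma(\W)$ follows. If $r:=\Gamma(w)\ne0$, choose $w'\in\W$ with $\Gamma(w')=-\sqrt\lambda\,r/|r|$. The point $(\sqrt\lambda\,w+|r|w')/(\sqrt\lambda+|r|)$ lies in $\W^*$ and is within $2|r|/\sqrt\lambda$ of $w$.
\end{proof}

\subsection{Lyapunov-Based Analysis of the Flows}
For $v\in\R^l$ and $a\in\W$, define
\begin{equation}\label{Vdef}
\mathcal V_{v,a}:=|\tilde p-v|^2+\mu^2\big(|q-a|^2-|q|_{\W}^2\big)\ \ge\ |\tilde p-v|^2+\mu^2|P(q)-a|^2 .
\end{equation}
The inequality follows from $(q-P(q))^\top(P(q)-a)\ge0$. It is an equality when $q\in\W$.

\begin{lemma}\label{lem:energy}
During flows,
\begin{equation}\label{energy}
\frac{d\mathcal V_{v,a}}{ds}\le2\mu\Big(\Gamma(a)^\top\tilde p-\Gamma(P(q))^\top v\Big)+\frac1T\Big(2\xi\mu|P(q)-a|+\frac{\mu}{\umu}\big(|v|^2+\xi_0^2\big)\Big).
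\end{equation}
\end{lemma}
\begin{proof}
We first bound the real-time term. Put $\epsilon_0:=\eH+\eu^2$, $\hat\psi:=\nabla_p\delta(x,p)$ and $r:=\delta(x,p)_-$. By \eqref{expand} and concavity,
\[
-\epsilon_0\le\delta(x,\theta^*)\le\delta(x,p)-\hat\psi^\top\tilde p .
\]
If $r>0$, this gives $\hat\psi^\top\tilde p\le\epsilon_0-r$. Hence, in all cases,
\[
F_i^\top(\tilde p-v)\le\frac{r(\epsilon_0+|\hat\psi||v|-r)}{1+|\hat\psi|^2}\le\frac{(\epsilon_0+|\hat\psi||v|)^2}{4(1+|\hat\psi|^2)}\le\frac{\epsilon_0^2+|v|^2}4 .
\]
Next, $\nabla_q\mathcal V_{v,a}=2\mu^2(P(q)-a)$, and $\mu$ is constant during flows. Since $\mathcal L$ is concave in its first argument and affine in its second,
\begin{align*}
\nabla_\theta\mathcal L(p,P(q))^\top(\tilde p-v)&\le\mathcal L(p,P(q))-\mathcal L(\theta^*+v,P(q)),\\
-(P(q)-a)^\top e(p)&=\mathcal L(p,a)-\mathcal L(p,P(q)).
\end{align*}
Therefore
\[
\frac{d\mathcal V_{v,a}}{ds}\le2\mu\big(\mathcal L(p,a)-\mathcal L(\theta^*+v,P(q))\big)+\frac\rho2(\epsilon_0^2+|v|^2).
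\]
By \eqref{ebounds} and \eqref{Lexp}, the difference of the two values of $\mathcal L$ is at most
\[
\Gamma(a)^\top\tilde p-\Gamma(P(q))^\top v+|b|\eH|P(q)-a|+2L|v|^2+2|b|\eu^2 .
\]
Now use \eqref{xi}, $8LT\umu\le1$, and $\rho T\le1\le\mu/\umu$.
\end{proof}

Two further facts will be used. First, \eqref{xi} gives
\begin{equation}\label{noise}
(\mu/\umu)\,\xi_0^2\le\min\{\mu\xi,\ \xi^2+(\mu-\umu)\xi\}.
\end{equation}
Second, $\frac{d}{ds}(\tau\theta_c)=p$ and $\frac{d}{ds}(\tau w)=P(q)$. So, on an interval of flow, $(\theta_c,w)$ is an average of its initial value and the past values of $(p,P(q))$. Every such interval has length less than $T$.

\begin{lemma}\label{lem:growth}
Consider an interval of flow starting at any $y^\circ\in C_c$, and let $M:=E(y^\circ)+3\xi$. Throughout the interval, for every $w^*\in\W^*$,
\begin{equation}\label{growth}
\mathcal V_{0,w^*}(y)^{1/2}\le\mathcal V_{0,w^*}(y^\circ)^{1/2}+3\xi+\mu-\umu .
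\end{equation}
Moreover,
\[
|\tilde p|\le M,\qquad \big(|\tilde\theta_c|^2+\mu^2|w|_{\W^*}^2\big)^{1/2}\le M,\qquad E(y)\le(4+T|\Psi|)M+2LTM^2 .
\]
\end{lemma}
\begin{proof}
Let $X_0$ be the initial value of $\mathcal V_{0,w^*}^{1/2}$, and let $X$ be its maximum over a compact initial subinterval. Integrating \eqref{energy}, and using \eqref{Vdef} and \eqref{noise}, gives
\[
X^2\le X_0^2+2\xi X+\xi^2+(\mu-\umu)\xi .
\]
So $(X-\xi)^2\le X_0^2+(2\xi+\mu-\umu)^2$, which proves \eqref{growth}.

Take $w^*$ nearest to the initial value of $q$. Then \eqref{Vdef} and \eqref{growth} give $(|\tilde p|^2+\mu^2|P(q)|_{\W^*}^2)^{1/2}\le M$. The left side is a convex function of $(p,P(q))$, and the initial value of $(\theta_c,w)$ obeys the same bound. The bound therefore passes to the average $(\theta_c,w)$.

It follows that $|\tilde\theta_c|+|\tilde p|+\mu|w|_{\W^*}\le3M$. The other three terms of $E$ sum to at most $E(y^\circ)+T\sup|e(p)|$. By \eqref{ebounds} and \eqref{xi}, $T|e(p)|\le T|\Psi|M+2LTM^2+\frac32\xi$. This proves the last claim.
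\end{proof}

\subsection{Contraction between Resets}
Just after a jump we have $p=\vartheta=\theta_c$, $q=w\in\W$ and $\tau=T_0$. At such a state, define
\[
d:=|\tilde\theta_c|,\qquad \Phi:=\max\{\mu,\ d^2/\mu\},\qquad \varrho:=\big(d^2+\umu^2|w|_{\W^*}^2\big)^{1/2}.
\]
Since $d\le\Phi$ and $E=3d+2\mu|w|_{\W^*}+\mu-\umu$, we have
\begin{equation}\label{compare}
E\le8\Phi,\qquad\text{and}\qquad \Phi=\umu\ \Longrightarrow\ \mu=\umu,\quad \varrho\le\sqrt5\,\umu,\quad E\le4\varrho .
\end{equation}
The quantity $\Phi$ contracts far from $\A_c$, and $\varrho$ contracts near it. A superscript $+$ denotes the value just after the next jump.

\begin{lemma}\label{lem:contract}
Between two consecutive resets:
\begin{enumerate}
\item[(i)] $\Phi^+\le\max\{\umu,\ \Phi/2,\ \xi^2/(2\umu)\}$.
\item[(ii)] If $\Phi=\umu$ and $\xi\le\umu$, then $\varrho^+\le\max\{\varrho/2,\ \xi\}$.
\end{enumerate}
\end{lemma}
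\begin{proof}
Let $\bar p$ and $\bar w$ be the averages of $\tilde p$ and $P(q)$ over the interval. Let $\tilde p_T$ be the final value of $\tilde p$, and put $\iota:=T_0/T\le1/150$. With $\tilde\theta_c$ and $w$ denoting initial values,
\begin{equation}\label{avg}
\tilde\theta_c^+=\iota\tilde\theta_c+(1-\iota)\bar p,\qquad w^+=\iota w+(1-\iota)\bar w,\qquad \sqrt\lambda\,(T-T_0)\ge150(1-\iota).
\end{equation}
By Lemma \ref{lem:dual}, there is $a'\in\W$ with $\Gamma(a')^\top\bar p=-\sqrt\lambda\,|\bar p|$. Since \eqref{energy} holds for every fixed pair $(v,a)$, we may choose that pair in terms of $\bar p$ and $\bar w$.

\emph{(i)} Put $\hat\Phi:=\max\{\Phi,\xi^2/\umu\}$ and $\zeta:=(\hat\Phi\mu)^{1/2}$. Then $\max\{d,\mu,\xi\}\le\zeta\le\hat\Phi$. Integrating \eqref{energy} with $v=0$ and $a\in\W^*$, and using \eqref{noise}, we get
\[
|\tilde p|^2\le d^2+4\mu^2+5\mu\xi\le10\zeta^2
\]
throughout the interval. Hence $d^+\le\sqrt{10}\,\zeta$ and $\Delta:=|\tilde p_T-\tilde\theta_c|\le5\zeta$. The jump map gives $\mu^+=\max\{\umu,\mu/2,\Delta/10\}$, so
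\begin{equation}\label{muplus}
\mu^+\le\max\{\umu,\hat\Phi/2\}.
\end{equation}
Now integrate \eqref{energy} over the whole interval with $v=0$ and $a=a'$. Using $\Delta\le10\mu^+$ and $\mu\le2\mu^+$,
\[
300\mu(1-\iota)|\bar p|\le d^2-|\tilde p_T|^2+4\mu^2+5\mu\xi\le2d\Delta+9\zeta\mu\le38\zeta\mu^+ .
\]
Also $300\mu\iota d\le2\mu\zeta\le4\zeta\mu^+$. By \eqref{avg}, $d^+\le0.14\,\zeta\mu^+/\mu$. Multiplying the two bounds on $d^+$ yields
\[
(d^+)^2/\mu^+\le0.14\sqrt{10}\,\zeta^2/\mu\le\hat\Phi/2 .
\]
Together with \eqref{muplus}, this proves (i).

\emph{(ii)} Here $\mu=\umu$, and $r:=\varrho+3\xi\le6\umu$ by \eqref{compare}. Let $w^*\in\W^*$ be nearest to $w$. By \eqref{growth}, $|\tilde p|\le r$ and $\umu|P(q)-w^*|\le r$ throughout the interval. If $r=0$, then $\varrho^+=0$. Otherwise, choose
\[
a:=w^*+\frac r{6\umu}(a'-w^*)\in\W,\qquad\text{and } v\text{ with }\ |v|=\frac r3,\quad \Gamma(\bar w)^\top v=\frac r3|\Gamma(\bar w)| .
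\]
Then $\Gamma(a)=\frac r{6\umu}\Gamma(a')$ and $\umu|a-w^*|\le r/3$. By Lemma \ref{lem:dual} and \eqref{avg}, the first term on the right of \eqref{energy} integrates to at most
\[
-\frac r3\sqrt\lambda\,(T-T_0)\big(|\bar p|+\umu|\bar w|_{\W^*}\big)\le-50r(1-\iota)\big(|\bar p|+\umu|\bar w|_{\W^*}\big).
\]
Since $\umu|P(q)-a|\le4r/3$ and $\xi_0\le\xi\le r/3$, the second term integrates to at most $\frac{10}9r^2$. The initial value of $\mathcal V_{v,a}$ is at most $(\varrho+\sqrt2\,r/3)^2\le\frac94r^2$, and its final value is nonnegative. Therefore
\[
50(1-\iota)\big(|\bar p|+\umu|\bar w|_{\W^*}\big)\le4r .
\]
By \eqref{avg} and convexity,
\[
\varrho^+\le\frac r{150}+\frac{4r}{50}\le\frac{\varrho+3\xi}{10}\le\max\{\varrho/2,\xi\}.\qedhere
\]
\end{proof}

\subsection{Completion of the Proof}
Let $y_0:=y(0,0)$. For $j\ge1$, let $y_j$ be the state just after the $j$-th jump, and index the associated quantities in the same way. Put
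\[
M_0:=E(y_0)+3\xi,\qquad M_j:=2^{1-j}\big(M_0+2M_0^2/\mu_0\big)\quad(j\ge1).
\]
Lemma \ref{lem:growth} on the first interval gives $d_1\le\varrho_1\le M_0$, and $|p-\vartheta|\le2M_0$ at the first jump. Also $\mu_0/2\le\max\{\umu,\mu_0-\umu\}$. Hence $\mu_0/2\le\mu_1\le\max\{\umu,M_0\}$, and so $\Phi_1\le\max\{\umu,M_1\}$. By Lemma \ref{lem:contract}(i) and induction,
\begin{equation}\label{Phij}
\Phi_j\le\max\{\umu,\ M_j,\ \xi^2/\umu\}\qquad(j\ge1).
\end{equation}
We claim that
\begin{equation}\label{Ej}
E(y_j)\le20M_j+8\bar\xi\qquad(j\ge1).
\end{equation}
If $\xi>\umu$ or $M_j>\umu$, this follows from \eqref{compare} and \eqref{Phij}. Otherwise, let $J\in\{1,\dots,j\}$ be the first index with $M_J\le\umu$. Then $\Phi_i=\umu$ for all $i\ge J$. Moreover $\varrho_J\le5M_J$: for $J=1$ this follows from $\varrho_1\le M_0$, and for $J>1$ from $\varrho_J\le\sqrt5\,\umu$ and $\umu<2M_J$. Lemma \ref{lem:contract}(ii) now gives $\varrho_j\le\max\{5M_j,\xi\}$, and \eqref{compare} proves the claim.

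Finally, $M_1\le4Z(y_0)+39\bar\xi$. So \eqref{Ej} gives
\[
E(y_j)+3\xi\le160\cdot2^{-j}Z(y_0)+791\bar\xi ,
\]
which also holds for $j=0$. On the domain of $y$ we have $s\le(j+1)T$, so the right side is at most $\Theta(s)$. Lemma \ref{lem:growth}, applied to the interval starting at $y_j$, gives both assertions.\qed

\section{Proof of Theorem \ref{thm:main}}
\subsection{Convergence of the Weights}
Take a maximal solution satisfying \eqref{init}. We first consider it up to the first time, if any, at which $V^*(x)=\overline V$. On this portion $x\in S\subset K$. Define
\[
s(t):=\int_0^t\sigma(x)\,dt'\ \ge\ k_ct .
\]
In the time $s$, the component $y$ solves \eqref{critic}, so Theorem \ref{thm:critic} applies.

The actor does not jump, and it satisfies $d\tilde\theta_u/ds=-k_u\Omega(x)\tilde\theta_u+k_u\Omega(x)\tilde\theta_c$. By variation of constants and the bounds on $\Omega$,
\[
|\tilde\theta_u|\le e^{-k_u\alpha_2s}|\tilde\theta_u(0,0)|+k_u(\alpha_1+\alpha_2)\int_0^se^{-k_u\alpha_2(s-s')}\Theta(s')\,ds' .
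\]
Since $(\ln2)/T\le k_u\alpha_2/2$, the integral is at most $2\Theta(s)/(k_u\alpha_2)$. Therefore
\begin{equation}\label{weights}
\max\{|\tilde\theta_c|,|\tilde\theta_u|\}\le B\,2^{-s/T}+C_1\bar\xi .
\end{equation}

\subsection{Invariance and Cost}
Since $\hat u-u^*=\omega^\top\tilde\theta_u-\epsilon_u$, the bound \eqref{weights} gives
\[
R(\hat u-u^*)\le2\ell(x)|\tilde\theta_u|^2+2\eu^2\le4\ell(x)B^2\,4^{-s/T}+\Upsilon .
\]
Let $Y(t):=(3TB^2/k_c)\,4^{-s(t)/T}$. Then $\dot Y=-3(\ln4)(1+\ell(x))B^2\,4^{-s/T}$. As $3\ln4>4$, we obtain
\[
R(\hat u-u^*)\le-\dot Y+\Upsilon,\qquad \dot Y\le-k_cY/T .
\]
Neither $x$ nor $Y$ jumps, and \eqref{hjb} yields
\begin{equation}\label{dissip}
\frac d{dt}\big(V^*(x)+Y\big)\le-Q(x)-R(\hat u)+\Upsilon .
\end{equation}
In particular, $V^*+Y$ does not increase on any interval on which $V^*\ge\alpha_Q^{-1}(\Upsilon)$. A maximal interval of this kind starts at $t=0$ or at a point where $V^*=\alpha_Q^{-1}(\Upsilon)$. Hence
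\[
V^*(x)\le\max\{V^*(x_0),\alpha_Q^{-1}(\Upsilon)\}+Y(0)<\overline V .
\]
So the level $\overline V$ is never reached, and the preceding estimates hold on the whole domain. They also show that the solution is bounded.

The flow map is continuous, and flows keep $w$ in $\W$ by averaging. Thus the system can flow from every state with $\tau<T$. From every state with $\tau=T$ it jumps into the flow set. A bounded maximal solution is therefore complete. Consecutive jumps are $T-T_0$ apart in the time $s$, so, with $\bar\sigma:=\max_S\sigma$,
\begin{equation}\label{dwell}
j\le1+\bar\sigma t/(T-T_0).
\end{equation}
Hence $t$ is unbounded. The weight bound in (b) follows from \eqref{weights} and $s\ge k_ct$. Integrating \eqref{dissip} proves (c).

\subsection{Stability of the Closed Loop}
Let $U:=V^*(x)+2Y$. By \eqref{dissip},
\[
\dot U\le-Q(x)-k_cY/T+\Upsilon .
\]
If $Q\ge a_0V^*$ on $S$, then $\dot U\le-a_1U+\Upsilon$, which completes (b).

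In general, either $V^*\ge U/2$ or $Y\ge U/4$. So $\dot U\le-\alpha_U(U)+\Upsilon$, where
\[
\alpha_U(r):=\min\{\alpha_Q(r/2),\ k_cr/(4T)\}.
\]
Thus $\dot U\le-\alpha_U(U)/2$ whenever $U\ge\alpha_U^{-1}(2\Upsilon)$. The comparison lemma \cite[Lemma 4.4]{LSW} states that the nonnegative solutions of $\dot U\le-\alpha(U)$, with $\alpha$ continuous and positive definite, admit a $\mathcal{KL}$ bound depending only on $\alpha$. It provides $\beta_0\in\mathcal{KL}$ with
\begin{equation}\label{Ubound}
U(t)\le\beta_0(U(0),t)+\alpha_U^{-1}(2\Upsilon).
\end{equation}

It remains to express these bounds through $|z|_{\A}$. On $S$, the norm $|x|$ is at most a $\mathcal K_\infty$ function of $V^*(x)$. For the critic,
\[
\min\{1,\umu\}\,|y|_{\A_c}\le E(y)\le\big(4+2\umu+2|y|_{\A_c}\big)|y|_{\A_c}.
\]
Hence $Z(y(0,0))$, $B$ and $U(0)$ are at most $\mathcal K_\infty$ functions of $|z(0,0)|_{\A}$. Likewise, $\bar\xi$ and $\Upsilon$ are at most $\mathcal K_\infty$ functions of $\overline\epsilon$. Combine Theorem \ref{thm:critic}, \eqref{weights} and \eqref{Ubound}, using $s\ge k_ct$ and the inequality $\alpha(r+r')\le\alpha(2r)+\alpha(2r')$ for $\alpha\in\mathcal K$. We obtain $\beta_1\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ with
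\[
|z(t,j)|_{\A}\le\beta_1(|z(0,0)|_{\A},t)+\gamma(\overline\epsilon).
\]
By \eqref{dwell}, part (a) holds with
\begin{equation}\label{beta}
\beta(r,\varsigma):=\beta_1\Big(r,\ \frac{(\varsigma-1)_+}{1+\bar\sigma/(T-T_0)}\Big).
\end{equation}

Finally, suppose that the representation is exact on $\R^n$ and that $V^*$ is radially unbounded. Then we may take $\overline\epsilon=0$, so that $\bar\xi=\Upsilon=0$, and every $\overline V>0$ satisfies \eqref{S}. The system \eqref{loop} does not depend on $\overline V$. Neither does $\beta_1$, since $|x|$ is now bounded on all of $\R^n$ by a single $\mathcal K_\infty$ function of $V^*(x)$. For each $r$, a large enough $\overline V$ makes \eqref{init} hold whenever $|z(0,0)|_{\A}\le r$. We may therefore replace $\bar\sigma$ in \eqref{beta} by a continuous nondecreasing function of $r$. The resulting $\beta$ is of class $\mathcal{KL}$ and bounds all solutions, so $\A$ is UGAS.\qed

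\end{document}
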